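# Accuracy, Drift and Memory in Self-Triggered Network Coordination with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a network of integrators can agree when bounded noise of unknown magnitude must not drive the states far from their initial range. The nodes are identical, deterministic and self-triggered. They have $M$ memory states and no readable clock, and they measure their own states and those of their neighbors with noise. Suppose that the drift may be at most $g$ times the noise magnitude. We show that, for fixed $M$ and large $g$, the best normalized node-to-node accuracy that can be guaranteed on all connected graphs in the noiseless case is of order $g^{-2M}$. The lower bound allows discontinuous control laws, and it is attained with ternary controls. Memoryless nodes can thus reach order $g^{-2}$ and no better, whereas the adaptive thresholds of Shi, Tesi and De Persis give order $g^{-1}$ for the local error. For fixed $g\ge64$, accuracy $\delta$ takes $(1+o(1))\log_2(1/\delta)$ memory states.

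## I. Introduction

A node that reacts to every small disagreement also reacts to every small measurement error, and a persistent error can then carry the whole network away. Ignoring small disagreements stops this drift but limits the accuracy. This paper determines how much accuracy has to be given up when the noise magnitude is unknown.

*Literature review*

Self-triggered coordination with ternary controls was introduced in [2]. Under unknown-but-bounded noise, the rule of [3] gives approximate consensus with bounded states, provided that a noise bound is available.

Shi, Tesi and De Persis [1] removed this requirement by means of the threshold $\varepsilon\max\{1,|x_i|\}$. Without noise, their scheme makes the normalized *local* error smaller than $\varepsilon$. Under noise of magnitude $W$, the states leave their initial range by $O(d_{max}W/\varepsilon)$. The factor $1/\varepsilon$ does occur: two nodes that start at $0$ and receive the constant noise $\varepsilon$ climb past $1$. The authors note that their results persist, with larger bounds, if a node also measures its own state with noise. They also point to the *node-to-node* error as a topic for further study.

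The later scheme [4] confines each node around an assigned interval, and reaches noiseless asymptotic consensus when global information is shared. We are not aware of a lower bound relating accuracy and drift in this setting.

Limited memory has been studied in connection with computability [5], convergence time [6] and communication cost [7]. Our model is close to the anonymous automata of [5], except that the measurements are real and noisy.

*Summary of contributions*

We consider identical deterministic nodes with $M$ memory states and a noisy measurement of their own state. For these, we determine the order of the optimal trade-off for every fixed $M$.

The trade-off of [1] is not optimal even without memory. At a drift gain of order $1/\varepsilon$, the noiseless accuracy can be $\varepsilon^2$, between all pairs of nodes and on every connected graph. Each bit of memory squares this order again, and no scheme in the class does better. We also find, to first order, the memory needed to keep the gain bounded as the accuracy improves.

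Several tools are classical. Unrolling an anonymous ring goes back to [8], see also [5]. Joining two executions recursively is familiar from lower bounds for leader election [9]. We also use a pumping argument for automata, non-overlapping codes [10], [11], and the simplest number in an interval [12].

Section II gives the framework and Section III the lower bound. The matching scheme is defined in Section IV and analyzed in Section V. Section VI treats bounded gain. The Appendix gives a variant that never leaves the initial range in the noiseless case.

### A. Notation

Graphs are finite, undirected and connected. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le d_{max}$. A *ring* is a cycle graph. We write
$$\overline x:=\max_i x_i(0),\qquad \underline x:=\min_i x_i(0),\qquad \chi:=\max\{1,|x(0)|_\infty\}.$$
For a signal, $|\cdot|_\infty$ is the supremum over time and components. Powers of two may have negative exponents. A *dyadic interval* has the form $[k2^j,(k+1)2^j]$ with $k,j\in\mathbb Z$.

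## II. Framework and Outline of the Main Results

### A. Network dynamics

The nodes obey
$$\dot x_i=u_i,\qquad y_i=x_i+v_i,\qquad z_i=x_i+w_i. \tag{1}$$
Node $i$ measures $y_i$, and all its neighbors receive $z_i$. The noise is arbitrary and bounded, with magnitude $W:=\max\{|v|_\infty,|w|_\infty\}$. The *readings* of node $i$ are $y_i$ and the $z_j$, $j\in\mathcal N_i$, with the neighbors listed in a fixed but arbitrary order.

An *$M$-mode scheme* operates as follows. Each node stores one of $M$ modes. All nodes start in the same mode and first sample at time $0$. At a sampling instant, a map common to all nodes takes the current mode and readings and returns:

- the new mode;
- the time $\Delta>0$ until the next sample;
- a bounded measurable input for this period, which does not change sign.

We assume that sampling instants do not accumulate. The map need not have any regularity. The scheme of [1], with $y_i$ in place of $x_i$, has $M=1$.

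### B. Outline of the main results

A scheme has *accuracy* $\delta\ge0$ and *gain* $g\ge0$ on a graph if the following hold for all initial states and all orderings of the neighbors.

**(P1)** For every bounded noise, all $i$ and all $t\ge0$,
$$\underline x-\delta\chi-gW\le x_i(t)\le\overline x+\delta\chi+gW.$$

**(P2)** If $W=0$, then $\limsup_{t\to\infty}\max_{i,j}|x_i(t)-x_j(t)|\le\delta\chi$.

Let $\delta^*(M,g)$ be the infimum of the $\delta$ for which a single $M$-mode scheme has accuracy $\delta$ and gain $g$ on all graphs. The main result is
$$\frac12\Big(\frac1{3g+5}\Big)^{2M}\le\delta^*(M,g)\le2\Big(\frac{256}{g}\Big)^{2M}. \tag{2}$$
The lower bound holds for all $M$ and $g$, and the upper bound for $g\ge2^{14}M^2$. The constants are not optimized.

The term $\delta\chi$ in (P1) permits rounding, which we use to retain the accuracy under low-magnitude noise. The Appendix shows that (2) remains true without this term.

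## III. A Lower Bound for Finite-Memory Schemes

Let
$$N:=\lceil2g\rceil+2,\qquad R:=\min\{2M,\lceil N\ln(2M)\rceil\}.$$

**Theorem 1.** *If an $M$-mode scheme for (1) has accuracy $\delta$ and gain $g$ on all rings, then*
$$\delta>2^{-M-1}N^{-R}.$$
*In particular, no scheme with finitely many modes has accuracy zero and finite gain on all rings.*

Since $R\le2M$ and $\sqrt2N\le3g+5$, this gives the lower bound in (2).

The proof rests on three lemmas. The first two lead to an interval in which the mode of a node determines its state. The third shows that reaching agreement forces some node to visit many states. Throughout, the scheme satisfies the hypothesis of Theorem 1 with $\delta>0$.

Feed a node of degree two, from its initial mode, with arbitrary reading vectors $\xi_0,\dots,\xi_{l-1}\in\mathbb R^3$. Given an initial state $\pi_0$, this produces modes $\mu_0,\dots,\mu_l$ and states $\pi_0,\dots,\pi_l$, where $(\mu_k,\pi_k)$ is held just before $\xi_k$ is processed. We call this a *run*. The modes and the increments $\pi_{k+1}-\pi_k$ depend only on the readings.

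**Lemma 1.** *Suppose that $|\pi_0|\le1$ and that, for each $k<l$, all entries of $\xi_k$ are within $\eta$ of $\pi_k$. Then $|\pi_l-\pi_0|\le\delta+g\eta$.*

*Proof.* Take the ring $1,2,3,4$ with all initial states equal to $\pi_0$. Each node has one neighbor in $\{1,2\}$, which it lists first, and one in $\{3,4\}$. Write $\xi_k=(\xi_k^0,\xi_k^1,\xi_k^2)$. At the $k$th sampling instant, choose the noise so that
$$y_1=\dots=y_4=\xi_k^0,\qquad z_1=z_2=\xi_k^1,\qquad z_3=z_4=\xi_k^2.$$
By induction, the four nodes sample simultaneously and each follows the run. These noise values extend to signals with $W\le\eta$, and (P1) applies with $\chi=1$. ∎

Let $\mu$ be a mode and $J$ a closed interval. The pair $(\mu,+)$ is *active on $J$* if some run with all readings and states in $J$ has indices $k<l$ with
$$\mu_k=\mu_l=\mu,\qquad \pi_l>\pi_k.$$
The definition for $(\mu,-)$ uses $\pi_l<\pi_k$. There are $2M$ pairs, and a pair that is inactive on $J$ is inactive on its subintervals.

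**Lemma 2.** *Divide $J\subseteq[-1,1]$ into $N$ closed intervals of equal length $\ell\ge\delta$. Each pair is inactive on at least one of them.*

*Proof.* Call the intervals $J_1,\dots,J_N$, from left to right, and suppose that $(\mu,+)$ is active on all of them. The other sign is symmetric.

For each $r$, the readings $\xi_k,\dots,\xi_{l-1}$ of a witnessing run on $J_r$ form a *loop* from mode $\mu$ to mode $\mu$. Its readings lie in $J_r$, its partial displacements have magnitude at most $\ell$, and its total displacement $s_r$ is positive.

Follow the witnessing run on $J_1$ up to the start of its loop. From then on, whenever the current state is in $J$, choose $r$ such that it lies in $J_r$ and append the whole loop of $J_r$. Every reading of the resulting run is within $2\ell$ of the current state.

Each loop gains at least $\min_r s_r>0$, so the state exceeds $\max J$ after finitely many loops. The total displacement is then larger than
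$$(N-1)\ell\ge2g\ell+\delta,$$
which contradicts Lemma 1. ∎

**Lemma 3.** *Let $k\ge1$, and let $J\subseteq[-1,1]$ be a closed interval of length $L_k:=4\delta(2^{k-1}-1)$. There is a ring with initial states in $J$ on which, without noise, some node has at least $k$ distinct states at its sampling instants.*

*Proof.* The case $k=1$ is trivial. Let $J$ have length $L_{k+1}=2L_k+4\delta$. Let $J'$ and $J''$ be its leftmost and rightmost subintervals of length $L_k$. The induction hypothesis provides a ring and a distinguished node for each.

In the first ring, let $0=\tau_0<\tau_1<\cdots$ be the instants at which some node samples. Choose $K\ge1$ such that the distinguished node has shown $k$ states by time $\tau_K$. Walk $K$ steps around the ring in both directions from this node, making a new copy of each node visited. This gives a path of $2K+1$ copies, which inherit the initial states and neighbor orderings of their originals. Do the same for the second ring, and join the two paths at their ends to form a new ring.

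We claim that, for $s=0,\dots,K$, each copy within distance $K-s$ of the center of the first path has the trajectory of its original on $[0,\tau_s]$ and makes the same decisions before $\tau_s$. This is clear for $s=0$. If it holds for $s<K$, a copy within distance $K-s-1$ samples at $\tau_s$ exactly when its original does, with the same mode and readings. It does not sample in $(\tau_s,\tau_{s+1})$, so the claim holds for $s+1$. The same argument applies to the second path.

Thus both centers reproduce their $k$ states. By (P1) on the original rings, these states lie in $J'+[-\delta,\delta]$ and $J''+[-\delta,\delta]$, respectively. These intervals are $2\delta$ apart, so (P2) on the new ring forces one center to leave its interval. States are monotone between samples, so this center is also outside its interval at one of its sampling instants. This is its $(k+1)$th state. ∎

*Proof of Theorem 1.* Suppose the bound fails. Increasing $\delta$ preserves (P1) and (P2), so we may assume $\delta=2^{-M-1}N^{-R}$.

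Starting from $[-1,1]$, divide the current interval into $N$ equal parts and keep a part with the fewest active pairs. Do this $R$ times. All the lengths involved are at least $2N^{-R}=2^{M+2}\delta$, so Lemma 2 applies. If $A$ pairs are active before a step, at most $A-\lceil A/N\rceil$ are active after it. Either $R=2M$ or $2M(1-1/N)^R<1$. In both cases no pair is active on the final interval $J^*$.

The length of $J^*$ exceeds $L_{M+1}+2\delta$. Apply Lemma 3 with $k=M+1$ to an interval centered in $J^*$. By (P1), all states and readings of this execution lie in $J^*$. Some node has $M+1$ distinct states at its sampling instants, and two of them occur with the same mode. Hence some pair is active on $J^*$, a contradiction. ∎

**Remark 1.** For $M=1$, the bound $\delta>1/(4N^2)$ needs only the ring with four nodes. It also holds when (P2) is replaced by the local criterion of [1],
$$\limsup_{t\to\infty}\max_i\Big|\sum_{j\in\mathcal N_i}(x_j-x_i)\Big|\le\delta\chi.$$
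Indeed, $J^*$ has length $8\delta$ in this case. Give the nodes alternating initial states, $6\delta$ apart and centered in $J^*$. No node can move, so the local error stays at $12\delta$.

## IV. Self-Triggered Coordination with Ranked Quantization Levels

Lemma 2 says that each of the $2M$ pairs needs obstacles at every scale. Accuracy is lost where obstacles for all the pairs coincide. We use a code to prevent this coincidence down to the finest scale.

### A. Quantization levels

The *blocks* are the intervals $[-1,0]$, $[0,1]$ and $\pm[2^e,2^{e+1}]$, $e=0,1,\dots$. Given an integer $p\ge1$, let $h:=2^{-p}$ and divide each block into $2^p$ equal closed *cells*. A cell containing $\xi$ has length at most $h\max\{1,|\xi|\}$.

The endpoints of the cells are the *grid points*. A grid point $\gamma\in[\alpha,\alpha+\beta)$, where $[\alpha,\alpha+\beta]$ is a block, can be written as
$$\gamma=\alpha+\beta\sum_{l=1}^p a_l2^{-l},\qquad a_l\in\{0,1\}.$$
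The word $a_1\cdots a_p$ is its *address*.

We will use the following fact.

**(F)** If $L$ is a power of two, every closed interval of length $4L$ contains a dyadic interval $P$ of length $L$ that lies in a block.

Indeed, it contains three dyadic intervals of length $L$. One of them does not have $0$ as an endpoint, and this one lies in a block. We write $h_P$ for the cell length in that block.

Now let $q:=\lceil\log_2(2M)\rceil$, choose an integer $\lambda\ge2q+3$, and set
$$b:=2^\lambda,\qquad p:=2M\lambda-1,\qquad\text{so that}\quad h=2b^{-2M}. \tag{3}$$
Define $2M$ words of length $\lambda$, the *markers*, by
$$\omega_k:=0^{\lambda-q-2}\,1\,c_k\,1.$$
Here $c_{2m-1}$ and $c_{2m}$ are the $q$-digit binary expansions of $m-1$ and $2M-m$, for $m=1,\dots,M$. As binary numbers,
$$\omega_1<\omega_3<\dots<\omega_{2M-1}<\omega_{2M}<\dots<\omega_4<\omega_2. \tag{4}$$

Two different occurrences of markers in a word cannot overlap. Otherwise, a nonempty proper suffix of one marker would be a prefix of a marker. It would end in $1$, so it would contain the whole run $0^{\lambda-q-2}$. This run is longer than $q$ and therefore occurs only at the start of a marker.

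Since $p<2M\lambda$, every address misses some marker. The *class* of a grid point is the largest $k$ such that $\omega_k$ does not occur as consecutive digits of its address. Its *rank* is $\lceil k/2\rceil\in\{1,\dots,M\}$.

We order the grid points totally as follows:

- a point of higher class is *better*;
- within an even class, the lower point is better;
- within an odd class, the higher point is better.

### B. Control action and triggering times

For $\xi$ in a cell $[\gamma,\gamma']$ of length $\ell$, let
$$Q(\xi):=\begin{cases}\{\gamma\}&\text{if }\xi\le\gamma+\ell/4,\\ \{\gamma'\}&\text{if }\xi\ge\gamma'-\ell/4,\\ \{\gamma,\gamma'\}&\text{otherwise.}\end{cases}$$

The modes are $1,\dots,M$, and the initial mode is $1$. Suppose that node $i$ samples in mode $\mu$. Its *candidates* are the grid points in the convex hull of $Q(y_i)\cup\bigcup_{j\in\mathcal N_i}Q(z_j)$. Let $\gamma^*$ be the best candidate. The node *moves*, with *target* $\gamma^*$, if $Q(y_i)\ne\{\gamma^*\}$ and at least one of the following holds:

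- **(a)** the rank of $\gamma^*$ exceeds $\mu$;
- **(b)** every point of $Q(y_i)$ has rank at least $\mu$;
- **(c)** $\gamma^*$ has class $2M$ and $\gamma^*<y_i$.

If the node moves, its mode becomes the rank of $\gamma^*$, and it sets $s:=\gamma^*-y_i$. Otherwise it keeps its mode and sets $s:=0$. It then applies
$$\Delta=\max\{|s|,1/b\},\qquad u_i=\begin{cases}\operatorname{sign}(s)&\text{for the first }|s|\text{ time units},\\0&\text{for the rest of the period.}\end{cases} \tag{5}$$

The controls are ternary, and the samples of each node are at least $1/b$ apart. No information about the graph or the noise is used. Modes never decrease. A move ends at $\gamma^*-v_i$, with $v_i$ evaluated at the sampling instant, so it ends *within $W$ of its target*.

**Remark 2.** For $M=1$, condition (b) always holds. The scheme acts as min-consensus in regions of class $2$ and as max-consensus in regions of class $1$. The former stop upward drift and the latter stop downward drift.

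## V. Properties of the Scheme

### A. Boundedness of the state trajectories

**Theorem 2.** *Under the scheme of Section IV, for every graph, initial condition and bounded noise,*
$$\underline x-h\chi-128bW\le x_i(t)\le\overline x+h\chi+128bW$$
*for all $i$ and all $t\ge0$.*

Two kinds of barrier are needed, according to the size of the noise relative to a cell.

**Lemma 4.** *Let $\gamma\ge\overline x$ be a grid point such that the cell above it has length at least $8W$. Then all candidates are at most $\gamma$ and all states are at most $\gamma+W$, at all times. The symmetric statement holds below $\underline x$.*

*Proof.* If all states are at most $\gamma+W$, every reading $\xi$ is at most $\gamma+2W$, so $\max Q(\xi)\le\gamma$. Any move started at that instant ends at or below $\gamma+W$. The claim follows by induction over the sampling instants. ∎

**Lemma 5.** *Let $\rho\ge16W$ be a power of two. Let $P$ be a dyadic interval of length $b\rho$ in a block with $h_P\le\rho/4$. If $\min P\ge\overline x$, no state ever exceeds $\max P$. If $\max P\le\underline x$, no state ever falls below $\min P$.*

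*Proof.* Divide $P$ into $b$ equal parts, and label them from left to right by the binary words of length $\lambda$. The label of a part occurs in the address of every grid point in its interior. Hence the interior $U_k$ of the part labelled $\omega_k$ contains no point of class $k$.

We first treat the case $\min P\ge\overline x$. Put $A_m:=U_{2m-1}$. By (4), the intervals $A_1,\dots,A_M$ are ordered from left to right. Let $\gamma_m$ be the lowest point of class $2m$ in $A_m$, if there is one. Let
$$V_m=(a_m,a_m+\rho/2)$$
be an open half of $A_m$ that does not contain $\gamma_m$. The endpoints and quarter points of $A_m$ are grid points.

Let $H_m$ be the assertion that, at all times, every node with mode at most $m$ has state at most $a_m+W$. The assertion $H_0$ is vacuous. Call $m$ *passable* if $(a_m+2W,\,a_m+\rho/4]$ contains a grid point of rank greater than $m$.

*Step 1: If $H_{m-1}$ holds, no upward move has a target of rank $m$ in $V_m$.*

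Such a target $\gamma^*$ would have class $2m$. Let $\gamma_0:=\min Q(y_i)$. Since $\gamma^*>y_i$ and $Q(y_i)\ne\{\gamma^*\}$, we have $\gamma_0<\gamma^*$. We show that $\gamma_0\le\inf A_m$.

If the mode before the move is less than $m$, then $y_i\le a_{m-1}+2W<\inf A_m$, which suffices. Otherwise that mode equals $m$. Conditions (a) and (c) fail, so (b) holds and $\gamma_0$ has class at least $2m-1$. Since $\gamma_0$ is lower and worse than $\gamma^*$, its class is exactly $2m-1$. Hence $\gamma_0\notin A_m$, and again $\gamma_0\le\inf A_m$.

All grid points of $A_m$ below $\gamma^*$ are therefore candidates. This forces $\gamma^*=\gamma_m\notin V_m$, a contradiction.

*Step 2: If $H_{m-1}$ holds and $m$ is passable, then $H_m$ holds.*

We use induction over the moves of a node. Only an upward move with a target of rank $m$ needs attention. It starts with $y_i\le a_m+2W$.

If $\gamma^*\ge a_m+\rho/2$, a point of rank greater than $m$ lies between $y_i$ and $\gamma^*$. That point would be a better candidate, which is impossible. By Step 1, we get $\gamma^*\le a_m$, so the move ends at or below $a_m+W$.

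*Step 3: The first index that is not passable stops every node.*

Such an index $m$ exists because $M$ is not passable, and $H_{m-1}$ holds by Step 2. We show by induction over the sampling instants that all states are at most $a_m+3W$.

Under this bound, all readings are at most $a_m+4W\le a_m+\rho/4$. The last number is a grid point, so it also bounds all candidates. Suppose that an upward move has a target $\gamma^*>a_m+2W$. Its rank is not greater than $m$, since $m$ is not passable. Its rank is not $m$, by Step 1. Its rank is not less than $m$, since the move ends above $a_m+W$ and would violate $H_{m-1}$.

Thus every upward move has $\gamma^*\le a_m+2W$, which completes the induction. Finally, $a_m+3W\le\max P$.

For the case $\max P\le\underline x$, reverse all directions. Take $A_m:=U_{2m}$; by (4), these intervals are ordered from right to left. Let $\gamma_m$ be the highest point of class $2m-1$ in $A_m$. Only Step 1 uses the order within a rank, so only this step has to be checked.

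A downward target of rank $m$ in $V_m$ has class $2m-1$. If the previous mode were $m$, then (a) and (c) would fail, and (b) would make $\max Q(y_i)>\gamma^*$ a better candidate. So the previous mode is less than $m$, and the reversed $H_{m-1}$ gives $y_i>\sup A_m$. Then $\gamma^*=\gamma_m\notin V_m$, as before. ∎

*Proof of Theorem 2.* We prove the upper bound; the lower bound follows in the same way. Let $\overline\gamma$ be the smallest grid point not below $\overline x$, so that $\overline\gamma\le\overline x+h\chi$. If $W=0$, apply Lemma 4 to $\overline\gamma$.

Otherwise, choose a power of two with $16W\le\rho<32W$. By (F), there is a dyadic interval $P\subseteq[\overline\gamma,\overline\gamma+4b\rho]$ of length $b\rho$ in a block. If $h_P\le\rho/4$, apply Lemma 5. If not, then $h_P\ge\rho/2\ge8W$, and Lemma 4 applies to the largest grid point not above $\min P$. In both cases, all states are at most $\max P\le\overline\gamma+128bW$. ∎

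### B. Consensus under low-magnitude noise

**Theorem 3.** *Under the scheme of Section IV, suppose that $W\le h/8$. For every graph and initial condition, the state converges in finite time to a point with $\max_{i,j}|x_i-x_j|\le h\chi$.*

*Proof.* Every cell has length at least $h\ge8W$. By Lemma 4, all candidates have magnitude at most $(1+h)\chi$.

Before the first move of a node, (b) holds because its mode is $1$. After a move to $\gamma$, and until the next move, we have $|y_i-\gamma|\le2W\le h/4$. Hence $Q(y_i)=\{\gamma\}$, condition (b) holds, and any next target is strictly better than $\gamma$. Only finitely many targets are available, so all motion ends in finite time.

Take one sample of each node after that time, and let $\gamma_i^*$ be its best candidate. Condition (b) holds and the node does not move, so $Q(y_i)=\{\gamma_i^*\}$. Any value of $z_i$ after that time is within $2W\le h/4$ of this $y_i$, and therefore $\gamma_i^*\in Q(z_i)$.

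For adjacent nodes $i$ and $j$, each of $\gamma_i^*,\gamma_j^*$ is thus a candidate of the other node, so the two coincide. By connectivity, all $\gamma_i^*$ are equal. The two cells adjacent to this point have length at most $h(1+h)\chi$. Hence
$$|x_i-x_j|\le\tfrac12h(1+h)\chi+2W\le h\chi.\qquad ∎$$

Theorems 2 and 3 give accuracy $2b^{-2M}$ and gain $128b$. Given $g\ge2^{14}M^2$, let $b$ be the largest power of two with $128b\le g$. This choice is admissible because $2^{2q+3}<128M^2$. Since $b>g/256$, the upper bound in (2) follows.

### C. Consensus under general noise

**Theorem 4.** *Under the scheme of Section IV, for every graph, initial condition and bounded noise, there is a finite time after which all adjacent nodes satisfy*
$$|x_i(t)-x_j(t)|\le9\chi/b+1027\,W.$$

*Proof.* Let $\sigma:=\big((1+h)\chi+(128b+1)W\big)/b$. By Theorem 2, every reading $\xi$ satisfies $\max\{1,|\xi|\}\le b\sigma$.

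Divide a block containing $\xi$ into $b$ equal parts. The addresses of their endpoints vanish after the first $\lambda$ digits. Since $\omega_{2M}$ ends in $1$, all these endpoints but one have class $2M$. Hence $[\xi,\xi+2\sigma]$ contains a point of class $2M$.

An upward move cannot have its target beyond such a point, so $s\le2\sigma$. By (5), each sampling period of node $i$ either has $u_i\equiv-1$ or lasts at most $2\sigma$.

Fix $j\in\mathcal N_i$ and put $e:=x_i-x_j$. Suppose that $e\ge4\sigma+2W$ at a sampling instant of $i$. Then $y_i-z_j\ge4\sigma$, so $\gamma^*$ has class $2M$ and
$$\gamma^*\le z_j+2\sigma\le y_i-2\sigma.$$
A cell containing $y_i$ has length at most $\sigma$, so $\gamma^*\notin Q(y_i)$. By (c), the node moves with $s\le-\sigma\le-1/b$. Thus $u_i\equiv-1$ during this period, and $e$ does not increase.

Since $x_i$ is bounded, $e<4\sigma+2W$ at some sampling instant of $i$. During a period that begins below this value, $e$ grows by at most $4\sigma$. During any other period it does not grow. From that instant on,
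$$e\le8\sigma+2W\le9\chi/b+1027\,W.$$
Exchanging $i$ and $j$ completes the proof. ∎

**Remark 3.** Tuned to a drift bound of order $bW$, the scheme of [1] guarantees a local error of order $d_{max}(\chi/b+W)$. Theorem 4 gives the same order. Unlike [1], our scheme uses the individual readings and not just their sum. Its finite-time convergence is proved only in the smaller noise range $W\le h/8$.

## VI. Memory Needed for a Bounded Gain

When $g$ is fixed and $M$ is large, the factor $2^{-M}$ dominates in Theorem 1. This rate is also attained.

**Theorem 5.** *For each $M\ge2$, there is an $M$-mode scheme with accuracy $2^{1-M}$ and gain $64$ on all graphs. For fixed $g\ge64$, the least number of modes that gives accuracy $\delta$ and gain $g$ on all graphs is*
$$\log_2(1/\delta)+O(\log\log(1/\delta))\qquad\text{as }\delta\to0.$$

*Proof.* The second assertion follows from the first and from Theorem 1, which gives
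$$M+1>\log_2(1/\delta)-\lceil N\ln(2M)\rceil\log_2N.$$

For the first, use the grid with $p=M-1$. Let the *level* $\nu(\gamma)\in\{0,\dots,p\}$ be the number of trailing zeros in the address of $\gamma$. Between two grid points of the same level less than $p$, there is one of higher level.

The modes are $0,\dots,p$, and the initial mode is $0$. The candidates are now the grid points in the convex hull of the readings. The best one, $\gamma^*$, has the highest level, with ties resolved in favor of the lowest point. A node in mode $\mu$ moves if $\gamma^*$ exists, $\gamma^*\ne y_i$ and $\nu(\gamma^*)\ge\mu$. Its mode then becomes $\min\{\nu(\gamma^*)+1,p\}$. The inputs are given by (5) with $b=1$.

*Noiseless case.* The states remain in $[\underline x,\overline x]$. After a move, the last target is itself a candidate. A different best candidate has a higher level or level $p$, so the test on $\mu$ never blocks a move. Targets improve strictly, so the motion ends in finite time.

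Each node then either has no candidate or sits at its best candidate. If some node sits at a grid point, its neighbors have that point as a candidate and must sit at the same point, so all states coincide. Otherwise no grid point separates adjacent states, so all states lie in one cell. This proves (P2).

*Noisy case.* Choose a power of two with $2W<\rho\le4W$. By (F), take a dyadic interval $P=[a,a+4\rho]\subseteq[\overline x,\overline x+16\rho]$ in a block. We claim that no target exceeds $a+2\rho$.

Consider a first target $\gamma$ that does. Up to that instant, all states are at most $a+2\rho+W$, so $\gamma<a+3\rho$. Thus $\nu(\gamma)<p$. Moreover, $\gamma$ is a multiple of $2^{\nu(\gamma)}h_P$ but not of $\rho$, so $2^{\nu(\gamma)}h_P\le\rho/2$.

The targets of this node, up to and including $\gamma$, have strictly increasing levels. A move to a point of level $\nu<p$ in this block has length less than $2^\nu h_P$, since otherwise a point of higher level would be a candidate.

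Consider the moves of the node after its last target at or below $a$, or all its moves if there is no such target. They start from a state at most $a+W$, and their total length is less than
$$\sum_{\nu=0}^{\nu(\gamma)}2^\nu h_P<\rho.$$
The move to $\gamma$ therefore ends below $a+W+\rho<\gamma-W$, which is impossible.

All states are thus at most $\max P\le\overline x+64W$. The lower bound is symmetric. ∎

**Remark 4.** The sensor noise $v$ cannot be omitted from Theorem 1. If $v\equiv0$, then in the scheme above the last target is always a candidate, whatever $w$ is. The test on $\mu$ is then redundant, and the scheme needs no memory.

## VII. Conclusions

For identical deterministic nodes with noisy sensors and a fixed number $M$ of modes, the optimal noiseless accuracy at a large drift gain $g$ is of order $g^{-2M}$. Adaptive thresholds can therefore be improved quadratically without memory, and no further. At a fixed gain $g\ge64$, accuracy $\delta$ takes $(1+o(1))\log_2(1/\delta)$ modes. The lower bound does not cover randomized nodes, nodes with identifiers, or the local error criterion when $M\ge2$.

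## Appendix: Preserving the Initial Range

Keep the parameters (3). Give each cell the class and rank of its left endpoint, and order the cells as their left endpoints are ordered. Let $C(\xi)$ be the best cell containing $\xi$.

The candidates are now the cells that meet the convex hull of the readings. Let $C^*$ be the best one. A node in mode $\mu$ moves if $y_i\notin C^*$ and at least one of the following holds:

- **(a)** the rank of $C^*$ exceeds $\mu$;
- **(b)** the rank of $C(y_i)$ is at least $\mu$;
- **(c)** $C^*$ has class $2M$ and lies below $y_i$.

The target $\gamma^*$ is the endpoint of $C^*$ nearest to $y_i$. The new mode is the rank of $C^*$, and the input is given by (5). The target lies in the convex hull of the readings, and hence $C(\gamma^*)=C^*$.

**Theorem 6.** *Under this variant, for every graph, initial condition and bounded noise,*
$$\underline x-128bW\le x_i(t)\le\overline x+128bW$$
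*for all $i$ and $t$, and the conclusion of Theorem 4 holds. If $W=0$, the state converges in finite time to a point with $\max_{i,j}|x_i-x_j|\le h\chi$.*

*Proof.* Let $W=0$. All targets, and hence all states, stay in $[\underline x,\overline x]$. Condition (b) always holds, and each move strictly improves $C(x_i)$, so the motion ends in finite time. Then $C(x_i)$ is the best candidate of node $i$ and a candidate of each neighbor. All these cells therefore coincide, and their length is at most $h\chi$.

Let $W>0$. Choose $\rho$ and $P$ as in the proof of Theorem 2, with $\overline x$ in place of $\overline\gamma$. If $h_P\ge\rho/2$, there is no grid point in $(\min P,\min P+2W]$. By induction, all targets are at most $\min P$ and all states are at most $\min P+W$.

If $h_P\le\rho/4$, follow the proof of Lemma 5, with the rank of a grid point $\gamma$ understood as that of $C(\gamma)$. Let $\gamma_m$ be the left endpoint of the lowest cell of class $2m$ in the closure of $A_m$. In Step 1, the cell $C(y_i)$ replaces $\gamma_0$. It lies below $A_m$, either because $y_i<\inf A_m$ or because (b) forces it to have class $2m-1$. Hence $\gamma^*=\gamma_m$. Steps 2 and 3 are unchanged, since targets lie in the convex hull of the readings.

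The lower bound is obtained in the same way, with $\gamma_m$ the right endpoint of the highest cell of class $2m-1$ in the closure of $U_{2m}$.

In the proof of Theorem 4, only the downward estimate changes. The target is now the right endpoint of a cell, so $\gamma^*\le z_j+3\sigma\le y_i-\sigma$. This still gives $s\le-\sigma$, as required. ∎
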